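# A short proof of mean shift convergence for strictly convex C¹ profiles and finitely many critical points

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Hu and Wu proved that the weighted, anisotropic mean shift converges if the kernel profile is continuously differentiable and strictly convex, and the density estimate has finitely many critical points at or above its starting level. This note gives a shorter, self-contained proof of their theorem. A divergent sequence would cross some hyperplane containing none of these critical points infinitely often, and every crossing would raise the bounded density estimate by at least a fixed amount. No estimate of step lengths or gradients and no analysis of limit points is needed.

*Keywords:* Mean shift; Convergence; Critical points; Upcrossings

## 1. Introduction

The mean shift searches for a mode of a density estimate by repeatedly moving a point to a weighted average of the samples. It originates with Fukunaga and Hostetler [1] and became a standard tool for clustering and image analysis through Refs. [2,3].

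Let $f$ be the density estimate and $\{y_j\}$ the mean shift sequence. Li, Hu and Wu [4] pointed out errors in the earlier convergence arguments, including that of Ref. [3]. Allowing every sample its own weight and bandwidth matrix, they proved that $\{y_j\}$ converges when the profile is continuously differentiable and strictly convex and $f$ has finitely many critical points in $\{x: f(x)\ge f(y_1)\}$. After showing that $f(y_j)$ increases, their proof establishes three statements:

1. The steps $\|y_{j+1}-y_j\|$ tend to zero.
2. The iterates approach the set of critical points.
3. A sequence with vanishing steps that approaches a finite set converges.

Aliyari Ghassabeh [5] gave a related direct proof for isolated critical points. The shortest route known to me uses the general theory of monotone algorithms of Meyer [6], also presented by Lange [7]. Nguyen [9] applied this theory to the Gaussian mean shift. The same three statements then occur inside the cited theorems, the third as a case of Ostrowski's theorem on connected limit sets [8]. A variant due to Vaida [10] starts from statement 2 and then excludes cycling among the limit points. Yamasaki and Tanaka [11,12] dispense with finiteness by using the Łojasiewicz inequality, but need further conditions on the kernel, such as analyticity or subanalyticity.

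Neither of the first two statements is enough alone.

**Counter Example 1.** The bounded sequence $\sin(\log j)$ has vanishing steps, and the sequence $(-1)^j$ lies in a finite set. Both diverge.

The proof below bypasses all three statements. It considers the set of points whose *next step* crosses a suitably chosen hyperplane. This set is compact and contains no fixed point of the iteration, so it can be visited only finitely often.

The ingredients are classical. The ascent property is due to Comaniciu and Meer [3] and, in the present generality, to Ref. [4]. It is proved here in the bound optimization form of Fashing and Tomasi [13]. That an ascent method makes definite progress near a non-stationary point is the principle behind Zangwill's convergence theorem [14]. Proving convergence by counting upcrossings is Doob's idea from martingale theory [15], and a related one-dimensional argument for iterated maps appears in Hillam [16]. The contribution of this note is to combine them through the crossing set (7), which to my knowledge has not been used for this theorem.

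Section 2 defines the algorithm. Section 3 contains the theorems and their complete proofs. Section 4 compares the argument with the earlier ones, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A *profile* is a non-increasing function $k:[0,\infty)\to[0,\infty)$ with
$$0<\int_{\mathbb R^m}k(\|x\|^2)\,dx<\infty .$$

The integral condition says that the kernel can be normalized to a probability density, as Ref. [4] requires.

Give each sample $x_i\in\mathbb R^m$, $1\le i\le n$, a number $b_i>0$ and a symmetric positive definite matrix $H_i$. The density estimate is
$$
f(x)=\sum_{i=1}^n b_i\,k(q_i(x)),\qquad q_i(x)=(x-x_i)^{\top}H_i(x-x_i). \tag{1}
$$
In the notation of Ref. [4], $f=\hat f_{H,k}$, and $b_i=w_ic_{k,i,h}$ is the weight of the sample times its normalizing constant.

For differentiable $k$, put $g=-k'$ and
$$
L_i(y)=2b_i\,g(q_i(y))H_i,\qquad A(y)=\sum_{i=1}^nL_i(y). \tag{2}
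$$
The mean shift sequence starts from any $y_1\in\mathbb R^m$ and follows $y_{j+1}=M(y_j)$, where
$$
M(y)=A(y)^{-1}\sum_{i=1}^nL_i(y)x_i \tag{3}
$$
if $A(y)$ is invertible, and $M(y)=y$ otherwise.

**Remark 1.** Monotonicity and integrability force $k(s)\to0$ as $s\to\infty$. Hence $f(x)\to0$ as $\|x\|\to\infty$. Also, $f$ is bounded above by $k(0)\sum_i b_i$.

## 3. Convergence

Two sequences are to be considered: the values $\{f(y_j)\}$ and the points $\{y_j\}$.

**Definition 2.** A profile $k$ is *strictly convex and $C^1$* if $k'$ exists and is continuous on $[0,\infty)$, and
$$
k(t)-k(s)>k'(s)(t-s)\qquad\text{for all } s,t\ge0,\ s\ne t. \tag{4}
$$

**Theorem 1.** *If the profile $k$ is strictly convex and $C^1$, then $\{f(y_j)\}$ is non-decreasing and convergent.*

**Theorem 2.** *Let the profile $k$ be strictly convex and $C^1$, and let $f$ have finitely or countably many critical points in*
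$$S_0=\{x\in\mathbb R^m: f(x)\ge f(y_1)\}.$$
*Then $\{y_j\}$ converges to one of these critical points.*

**Remark 2.** Ref. [4] calls a kernel "convex" when it satisfies Definition 2, including the strict inequality, and has a bounded derivative. The two theorems therefore contain Theorems 1 and 2 of Ref. [4] in full, for all dimensions, weights, bandwidth matrices and starting points.

**Remark 3.** The countable case is included because it needs no additional argument. It can also be deduced from Ref. [6] and is not claimed as a new result.

**Proof of Theorem 1.** Taking $t=s+1$ in (4) gives $g(s)>k(s)-k(s+1)\ge0$. Thus $A(y)$ is positive definite for every $y$, so $M$ is given by (3) everywhere and is continuous.

Fix $y$ and consider the quadratic function
$$
Q(x)=\sum_{i=1}^n b_i\,g(q_i(y))\,q_i(x).
$$
Its gradient is $\sum_iL_i(y)(x-x_i)=A(y)(x-M(y))$, so $M(y)$ is its unique minimizer. Apply (4), which becomes an equality when $s=t$, with $s=q_i(y)$ and $t=q_i(x)$. Multiplying by $b_i$ and summing gives $f(x)-f(y)\ge Q(y)-Q(x)$. The choice $x=M(y)$ yields
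$$
f(M(y))>f(y)\qquad\text{whenever } M(y)\ne y. \tag{5}
$$
Hence $\{f(y_j)\}$ is non-decreasing, and it converges because $f$ is bounded. ∎

**Proof of Theorem 2.** Differentiating (1) gives
$$
\nabla f(y)=\sum_{i=1}^nL_i(y)(x_i-y)=A(y)(M(y)-y), \tag{6}
$$
so every fixed point of $M$ is a critical point of $f$. Since $k\ge0$ and $k'<0$, we have $k>0$ and therefore $f(y_1)>0$. By Remark 1 the closed set $S_0$ is compact, and by Theorem 1 it contains every $y_j$.

Suppose that $\{u(y_j)\}$ diverges for one of the $m$ coordinate functions $u$. An open interval is uncountable, so we can choose $a$ with
$$
\liminf_{j\to\infty} u(y_j)<a<\limsup_{j\to\infty} u(y_j)
$$
such that no critical point in $S_0$ lies on the hyperplane $u=a$. Consider the compact set
$$
B=\{y\in S_0:\ u(y)\le a\le u(M(y))\}. \tag{7}
$$
The sequence $\{u(y_j)\}$ is infinitely often below $a$ and infinitely often above $a$, so $y_j\in B$ for infinitely many $j$.

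The set $B$ contains no fixed point of $M$, since such a point would be critical and would satisfy $u=a$. By (5), the continuous function $f(M(y))-f(y)$ therefore has a minimum $\delta>0$ on $B$. Thus infinitely many steps raise $f$ by at least $\delta$, and no step lowers it. This contradicts the boundedness of $f$.

Hence every coordinate converges, and $y_j\to y^*$ for some $y^*\in S_0$. Continuity gives $M(y^*)=y^*$, so $y^*$ is a critical point. ∎

## 4. Comparisons

To compare like with like, a proof that cites a general convergence theorem is counted together with the proof of that theorem. The three proofs in the table all use continuity, compactness and an ascent property. They differ as follows.

| Ingredient | Li, Hu and Wu [4] | Monotone algorithm theory [6–9] | Section 3 |
|---|---|---|---|
| Form of ascent | Gain bounded below by a quadratic form in the step | Strict ascent | Strict ascent |
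| Steps tend to zero | From the quadratic bound | By a subsequence argument | Not used |
| Iterates approach the critical set | From $\nabla f(y_j)\to0$ and a lower bound on $\lVert\nabla f\rVert$ away from that set | By a subsequence argument | Not used |
| Conclusion | Separated neighborhoods of the critical points | Connectedness of the limit set, proved by a separation argument | One minimum over the set (7) |

### 4.1. The direct proof

Ref. [4] expands the quadratic forms to bound the gain in terms of the step, and then bounds the gradient in terms of the step. Section 3 needs only the sign of the gain, so both computations disappear. The neighborhoods of the critical points, with their radii, mutual distances and index thresholds, are replaced by the choice of one number $a$.

### 4.2. The general theory

The proofs by monotone algorithm theory first determine where the iterates accumulate. This leaves open the possibility of jumps between critical points, which is why they go on to vanishing steps and connectedness. The set (7) constrains both ends of a step, and so any fixed point in it is forced onto the hyperplane. One constant $\delta$ then covers long jumps and short crossings alike.

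The general theory does give additional information, since it describes the limit set even when there are uncountably many critical points. Theorem 2 does not need this description, and the present proof saves the work of obtaining it.

## 5. Conclusion and discussions

For a strictly convex $C^1$ profile and at most countably many critical points in $S_0$, the convergence of the mean shift follows from strict ascent and one application of the extreme value theorem. In particular, this proves the theorem of Li, Hu and Wu.

Strictness in (4) served only to make $A$ invertible and $f(y_1)$ positive. Suppose instead that $k$ is a $C^1$ profile satisfying (4) with $\ge$, and that $f(y_1)>0$. If $k(s)>0$, Remark 1 provides $t>s$ with $k(t)<k(s)$, and then $g(s)(t-s)\ge k(s)-k(t)>0$. Since $g\ge0$ everywhere, $A(y)$ is positive definite wherever $f(y)>0$, and in particular on $S_0$. Both proofs now apply with $y$ restricted to $S_0$. Under the same condition on critical points, they therefore also cover compactly supported profiles such as the biweight $k(s)=(\max\{1-s,0\})^2$.

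No claim is made here about convergence when $S_0$ contains uncountably many critical points.
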